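# A First-Step Proof of the Sample-Reuse Guarantee for Weakly Supervised Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-label multicalibration boost (WLMC) recalibrates a predictor from positive and unlabeled data, and it consults the same sample at every iteration. Futami and Ishida proved that, with high probability, it stops after $O(\varepsilon^{-2})$ updates at an $\varepsilon$-multicalibrated predictor. Their proof handles the reuse of data by uniform convergence over all predictors that the algorithm can reach. We prove the theorem by one short induction that examines only the first move of a run. The proof needs no class of reachable predictors, no uniform convergence statement, and no separate termination argument. Its only inputs are Hoeffding's inequality for a fixed predictor and the expansion of a square. It gives the full theorem with the required sample sizes halved, and it applies unchanged to unlabeled-unlabeled and positive-confidence data.

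## 1 Introduction

A predicted probability is useful only if it can be trusted on the subpopulations where it is applied. Multicalibration expresses this by asking that the residual of a predictor be nearly uncorrelated with every test in a given family [1, 2]. The usual way to enforce it is boosting: find a violated test, move the predictor in that direction, and repeat.

Futami and Ishida [3] carried this method over to weakly supervised learning, where clean labels are unavailable. Their main guarantee concerns WLMC on positive-unlabeled (PU) data [3, Theorem 2; stated formally as Theorem 4]. The difficulty is that one sample is used throughout. The iterates therefore depend on the data, and a concentration inequality cannot be applied to them directly. In [3] this is resolved by controlling the estimation error at every predictor that any short sequence of updates could produce.

We use a different observation. Once its first move is specified, the rest of a run is a run of the same algorithm from a *nonrandom* predictor. Either that move was unlikely to be allowed, or the new predictor is closer to the regression function. The theorem can therefore serve as its own induction hypothesis, and no data-dependent predictor has to be analyzed.

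This has two consequences. First, it gives a short, self-contained proof of the PU guarantee, in which stopping and multicalibration are established together (Theorem 1). Second, the data enter through a single tail bound, so the same proof covers the other observation models of [3] (Corollary 1).

Section 2 reviews earlier arguments, Section 3 fixes notation, and Section 4 states the results and compares the two proofs. The whole proof of Theorem 1 is in Appendix A.1.

## 2 Related work

Multicalibration and its analysis through a squared-error potential are due to Hébert-Johnson et al. [1]. A similar potential argument appears earlier in Trevisan et al. [4]. The witness formulation used here is that of Gopalan et al. [2]. Unbiased risk estimation from PU data was developed by du Plessis et al. [5] and placed in a general framework by Chiang and Sugiyama [6]. The algorithm and all the estimators in this paper are those of [3].

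Several works analyze multicalibration boosting on one reused, fully labeled sample. Jung et al. [7] count the possible outputs of a quantile version and interleave the resulting generalization bound with a convergence proof. Other analyses bound a dimension or a covering number of the class of boosted predictors [8, 9, 10]. All of them pass through uniform convergence. So does [3], which to our knowledge contains the only earlier proof of the WLMC guarantee.

Paying for data reuse by the number of possible interaction histories is a standard principle of adaptive data analysis. See the tree argument of Blum and Hardt [11] and the description-length bounds of Dwork et al. [12]. When unrolled, our recurrence is a union bound of this kind. Splitting an event by the first move is likewise a standard device from the study of Markov chains. Our contribution is to run this split as an induction on the population squared error, so that one argument replaces both the generalization analysis and the convergence analysis.

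## 3 Preliminaries

### 3.1 Multicalibration with signed witnesses

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and let $f^\star(x)=\mathbb E[Y\mid X=x]$. A predictor is a function $f:\mathcal X\to[0,1]$, and all functions are assumed measurable. Fix nonempty finite classes $\mathcal C$ of functions $\mathcal X\to[-1,1]$ and $\mathcal W$ of functions $[0,1]\to[-1,1]$.

Put $\mathcal H=\{\pm1\}\times\mathcal C\times\mathcal W$ and $K=|\mathcal H|=2|\mathcal C||\mathcal W|\ge2$. For a witness $h=(\tau,c,w)\in\mathcal H$, write $h_f(x)=\tau c(x)w(f(x))\in[-1,1]$, and define its residual

$$
R_h(f)=\mathbb E\big[h_f(X)(Y-f(X))\big]=\mathbb E\big[h_f(X)(f^\star(X)-f(X))\big].
$$

The multicalibration error is

$$
\operatorname{MC}(f)=\max_{c,w}\Big|\mathbb E\big[c(X)w(f(X))(Y-f(X))\big]\Big|=\max_{h\in\mathcal H}R_h(f).
$$

A predictor with $\operatorname{MC}(f)\le\varepsilon$ is called *$(\mathcal C,\mathcal W,\varepsilon)$-multicalibrated*.

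### 3.2 Positive and unlabeled data

Let $P_X$ be the law of $X$, and let $P_+$ be its law given $Y=1$. The prior $\pi_+=\Pr(Y=1)>0$ is known. The sample consists of mutually independent points $X_1^+,\dots,X_{n_+}^+\sim P_+$ and $X_1^u,\dots,X_{n_u}^u\sim P_X$. The residual is estimated by

$$
\widehat R_h(f)=\frac{\pi_+}{n_+}\sum_{i=1}^{n_+}h_f(X_i^+)-\frac1{n_u}\sum_{j=1}^{n_u}h_f(X_j^u)f(X_j^u).
$$

For nonrandom $f$, this estimator has mean $R_h(f)$, because $\pi_+\mathbb E_{P_+}[h_f]=\mathbb E[h_f(X)Y]$. Its terms are independent and bounded in absolute value by $\pi_+/n_+$ or $1/n_u$. The squares of these bounds sum to

$$
V=\frac{\pi_+^2}{n_+}+\frac1{n_u}.
$$

We use one external result.

**Hoeffding's inequality** [13, Theorem 2]. *Let $Z=\sum_i Z_i$ be a finite sum of independent random variables with $|Z_i|\le a_i$ almost surely, and let $V=\sum_i a_i^2>0$. For $s>0$, each of the events $\{Z-\mathbb EZ\ge s\}$ and $\{Z-\mathbb EZ\le -s\}$ has probability at most $\exp(-s^2/(2V))$.*

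## 4 Post-processing with a reused sample

### 4.1 WLMC and its PU guarantee

Fix $\varepsilon>0$. The update of $f$ along $h$ is

$$
f^h=\Pi_{[0,1]}\!\left[f+\tfrac{\varepsilon}{2}h_f\right],
$$

where $\Pi_{[0,1]}$ clips each value to $[0,1]$.

> **Algorithm 1 (WLMC [3], with step size $\varepsilon/2$).** Start from $f=f_0$. While some $h\in\mathcal H$ satisfies $\widehat R_h(f)>3\varepsilon/4$, choose any such $h$ and replace $f$ by $f^h$. When there is none, return $f$.

A *run* is any execution of this loop. The choices may depend arbitrarily on the sample and on the past.

**Theorem 1 (PU guarantee).** *Let $\varepsilon>0$ and $0<\delta<1$, and let $f_0,\mathcal C,\mathcal W$ be nonrandom. Put $D_0=\mathbb E[(f_0(X)-f^\star(X))^2]$, let $T\ge4D_0/\varepsilon^2$ be an integer, and put $L=\log(K^{T+2}/\delta)$. Suppose that*

$$
V\le\frac{\varepsilon^2}{32L},\tag{1}
$$

*which holds in particular when $n_+\ge64\pi_+^2L/\varepsilon^2$ and $n_u\ge64L/\varepsilon^2$. Then, with probability at least $1-\delta$, every run of Algorithm 1 stops after at most $T$ updates and returns a $(\mathcal C,\mathcal W,\varepsilon)$-multicalibrated predictor.*

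See Appendix A.1 for the proof. The choice $T=\lceil4D_0/\varepsilon^2\rceil$ gives Theorems 2 and 4 of [3]. The formal version there asks for $128\log(2K^{T+2}/\delta)$ where we ask for $64L$. Since $D_0\le1$, for $\varepsilon\le1$ it suffices to draw $O(\varepsilon^{-4}\log K+\varepsilon^{-2}\log(1/\delta))$ points from each source. If $f_0,\mathcal C,\mathcal W$ are learned from independent data, one applies the theorem conditionally on those data.

**Comparison with the earlier proof.** The proof in [3, Appendix E.2] has four stages:

1. It constructs the class of reachable predictors, bounds its size, and checks that it contains the random iterates.
2. It proves a two-sided deviation bound that is uniform over this class and all witnesses.
3. On the resulting event, it follows the potential along the random trajectory and obtains termination by contradiction.
4. It uses the event again to transfer the stopping condition to the population.

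Our proof keeps the two elementary estimates behind these stages, namely Hoeffding's inequality and the effect of one update on the squared error. The four stages themselves are replaced by one case distinction at a fixed predictor. All that remains of the counting is the recurrence $b_t=q+Kb_{t-1}$ for the failure probability, where $q$ is a single Hoeffding tail.

### 4.2 Other observation models

Suppose that there are finitely many sources $j\in J$. Source $j$ supplies points $X_1^j,\dots,X_{m_j}^j\sim Q_j$, and all points are mutually independent. Consider an estimator

$$
\widehat R_h(f)=\sum_{j\in J}\frac1{m_j}\sum_{i=1}^{m_j}g_{j,f,h}(X_i^j)
$$

such that, for positive constants $B_j$ and all $f$ and $h$,

$$
\sum_{j\in J}\mathbb E_{Q_j}[g_{j,f,h}]=R_h(f),\qquad |g_{j,f,h}|\le B_j\quad Q_j\text{-almost surely}.\tag{2}
$$

Unbiased estimators of this form come from the generic rewrite of [3, Theorem 1], which is a substitution. Let $\pi_-=1-\pi_+$, and let $P_-$ be the law of $X$ given $Y=0$. Splitting on $Y$ gives

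$$
R_h(f)=\pi_+\mathbb E_{P_+}[h_f(1-f)]-\pi_-\mathbb E_{P_-}[h_ff],\tag{3}
$$

and one replaces $P_+$ and $P_-$ by their assumed expressions in terms of the observable laws.

**Corollary 1 (General weak supervision).** *Under (2), the conclusion of Theorem 1 holds whenever $V=\sum_jB_j^2/m_j$ satisfies (1). This includes the unlabeled-unlabeled (UU) and positive-confidence (Pconf) estimators specified in Appendix A.2.*

The corresponding condition in [3, Appendix E.3] is

$$
\sum_{j\in J}B_j\sqrt{\frac{2\log(|J|K^{T+2}/\delta)}{m_j}}\le\frac\varepsilon4,\qquad T=\lceil4/\varepsilon^2\rceil.
$$

It implies (1), since $V\le(\sum_jB_j/\sqrt{m_j})^2$. That result is therefore recovered as well.

## 5 Conclusion and limitations

The sample-reuse guarantee for WLMC follows from an induction that looks at one move of the algorithm. The gain lies in the structure of the proof. The two underlying estimates are standard, and the sample complexity improves only by a constant factor. Like the main theorem of [3], our result assumes finite witness classes and known parameters of the observation model. We do not treat the extension to infinite VC classes discussed in the appendix of that paper.

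## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 1

Let $f$ be a nonrandom predictor and let $h\in\mathcal H$. By Hoeffding's inequality, $\widehat R_h(f)$ overestimates $R_h(f)$ by $\varepsilon/4$ or more with probability at most $q:=\exp(-\varepsilon^2/(32V))$. The same bound holds for underestimation.

Put $\Psi(f)=\mathbb E_{P_X}[(f-f^\star)^2]$. Clipping does not increase the distance to $f^\star(x)\in[0,1]$, and $|h_f|\le1$, so

$$
\Psi(f^h)\le\mathbb E_{P_X}\!\left[\left(f-f^\star+\tfrac\varepsilon2h_f\right)^2\right]\le\Psi(f)-\varepsilon R_h(f)+\frac{\varepsilon^2}4.\tag{4}
$$

Let $F_t(f)$ be the event that some run started at $f$ fails to return a predictor with $\operatorname{MC}\le\varepsilon$ in fewer than $t$ updates. We show by induction on $t\ge0$ that, for every nonrandom $f$,

$$
\Psi(f)<\frac{t\varepsilon^2}4\quad\Longrightarrow\quad\Pr\big(F_t(f)\big)\le b_t:=(1+K+\dots+K^t)\,q.\tag{5}
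$$

For $t=0$ the hypothesis never holds. For $t\ge1$, we bound the probability that some failing run begins with a given move.

- **Stopping.** This is a failure only if $R_h(f)>\varepsilon$ for some $h$. Fix one such $h$. Stopping requires $\widehat R_h(f)\le3\varepsilon/4$, which has probability at most $q$.
- **Updating along a given $h$ with $R_h(f)\le\varepsilon/2$.** This requires $\widehat R_h(f)>3\varepsilon/4$, which has probability at most $q\le b_{t-1}$.
- **Updating along a given $h$ with $R_h(f)>\varepsilon/2$.** The rest of the run is a run from the nonrandom predictor $f^h$, so failure implies $F_{t-1}(f^h)$. By (4), $\Psi(f^h)<(t-1)\varepsilon^2/4$. By induction, the probability is at most $b_{t-1}$.

Summing over the stopping move and the $K$ updates gives $\Pr(F_t(f))\le q+Kb_{t-1}=b_t$, which proves (5).

Finally, $\Psi(f_0)=D_0<(T+1)\varepsilon^2/4$. Hence (5), $K\ge2$ and (1) give

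$$
\Pr\big(F_{T+1}(f_0)\big)\le b_{T+1}\le K^{T+2}q\le\delta.\qquad\blacksquare
$$

**Remark 1.** The third case uses an inclusion of events and does not condition on the first move. This is why the rest of the run may use the same sample. Each $F_t(f)$ is measurable, since it is determined by finitely many threshold comparisons.

### A.2 Proof of Corollary 1

Under (2), for nonrandom $f$ the estimator is a sum of independent terms and has mean $R_h(f)$. The $m_j$ terms from source $j$ are bounded in absolute value by $B_j/m_j$. Hoeffding's inequality thus gives the tail bound $q$ with $V=\sum_jB_j^2/m_j$. Appendix A.1 uses nothing else about the data. It remains to check (2) in the two examples.

**UU learning.** The sources are $Q_1=(1-\gamma_1)P_++\gamma_1P_-$ and $Q_2=\gamma_2P_++(1-\gamma_2)P_-$, with known $\gamma_1,\gamma_2\in[0,1]$ and $\Delta=1-\gamma_1-\gamma_2\ne0$. Take $g_{j,f,h}=\alpha_j(f)h_f$ and $B_j=\max_{v\in[0,1]}|\alpha_j(v)|$, where

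$$
\alpha_1(v)=\frac{(1-\gamma_2)\pi_+(1-v)+\gamma_2\pi_-v}{\Delta},\qquad
\alpha_2(v)=-\frac{\gamma_1\pi_+(1-v)+(1-\gamma_1)\pi_-v}{\Delta}.
$$

These coefficients satisfy

$$
(1-\gamma_1)\alpha_1(v)+\gamma_2\alpha_2(v)=\pi_+(1-v),\qquad
\gamma_1\alpha_1(v)+(1-\gamma_2)\alpha_2(v)=-\pi_-v,
$$

so (2) follows from (3).

**Pconf learning.** The only source is $Q_1=P_+$, and each point carries its confidence $f^\star(X)$. As in [3], assume that $P_-\ll P_+$ and that $f^\star\ge C_r>0$ holds $P_+$-almost surely. The lower bound then holds $P_X$-almost surely as well. Take $g_{1,f,h}=\pi_+h_f(1-f/f^\star)$ and $B_1=\pi_+(1+1/C_r)$. Since $\pi_+\,dP_+=f^\star\,dP_X$,

$$
\mathbb E_{P_+}[g_{1,f,h}]=\mathbb E_{P_X}[h_f(f^\star-f)]=R_h(f).\qquad\blacksquare
$$
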